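\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\st}{\mathrm{s.t.}}

\title{Exact low-dimensional reformulations for weighted spectral approximation with concave regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under simultaneous diagonalization, Deng, Li and Zhang reduced weighted spectral approximation to a vector problem when the regularizer and the constraint are monotone under weak majorization. This excludes the rank and the usual nonconvex low-rank penalties. For the Frobenius loss, we prove an exact reduction with a rank constraint and any concave non-decreasing function of the singular values. Among separable regularizers, concavity is also necessary. For proportional weights, the result holds for the Schatten-$p$ loss, $1\le p<\infty$, precisely when $p\notin(1,2)$. For the spectral norm, weak log-majorization can replace weak majorization.
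\end{abstract}

\section{Introduction}

Many estimation problems ask for a matrix $X$ of low complexity such that $BXC$ is close to a data matrix $A$. A general model is
\begin{equation}\label{prob}
\min_{X\in\R^{m\times n}}\ \ell(\|A-BXC\|)+\mu F(X)\quad\st\quad G(X)\le k,
\end{equation}
where the norm is unitarily invariant, $\ell$ is non-decreasing, $\mu\ge0$, and $F,G$ depend only on singular values. When \eqref{prob} is nonconvex, an exact reduction to a vector problem is one of the few ways to find a global minimizer.

Without weights, such reductions go back to Eckart, Young and Mirsky \cite{mirsky}, and they hold for arbitrary spectral $F$ and $G$ \cite{luzhang,dlz}; see \cite{chen,gsvt} for explicit nonconvex thresholding rules. With weights, the rank-constrained Frobenius problem without a regularizer was solved in \cite{sondermann,friedland}. Other constraints and norms are studied in \cite{lilim,wang}. Yu and Schuurmans \cite{yu} treated, for every unitarily invariant loss, either the rank alone under a block condition, or a norm regularizer under an additional simultaneous diagonalization condition.

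The closest result is the weighted theorem of Deng, Li and Zhang \cite{dlz}. Under the same two conditions, it reduces \eqref{prob} to a vector problem if $F$ and $G$ are monotone under weak majorization. Rank regularization is left there for future work. The proof deletes the off-diagonal entries of $X$ in suitable coordinates. This can increase the rank, the Schatten quasi-norms and the other common nonconvex penalties, so these need a different argument.

This paper provides one. Its results are as follows.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For the Frobenius loss, squared or not, the reduction is exact when $G=\rank$ and $F$ is \emph{any} concave non-decreasing function of the singular values. The block condition is not needed. If the singular values of $B$ and $C$ are proportional and the block condition holds, the same is true for the Schatten-$p$ loss with $p=1$ or $2\le p<\infty$ (Theorem~\ref{thm:main}).
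\item For the spectral norm, the reduction of \cite{dlz} holds for the larger class of $F$ and $G$ that are monotone under weak log-majorization (Theorem~\ref{thm:spectral}).
\item In (i), concavity is necessary for separable regularizers. The result fails for each $p\in(1,2)$, even when $B=C$, and for each $p>2$ without proportionality (Section~\ref{sec:sharp}). Thus, unlike the theorem of \cite{dlz}, it cannot hold for all unitarily invariant norms.
\end{enumerate}

We first linearize $F$ to a weighted nuclear norm, a device familiar from reweighting algorithms \cite{irnn}. The main step is to show that the resulting problem, which is still nonconvex, has the value of a linear assignment problem. We do this by turning the dual variables of the assignment problem into a matrix certificate.

\section{Preliminaries and Definitions}

Put $q=\min\{m,n\}$. Singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are listed in non-increasing order, also in every singular value decomposition (SVD). We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_p}$ for the spectral, Frobenius, nuclear and Schatten-$p$ norms. Further, $\langle X,Y\rangle=\trace(X^TY)$, $t_\pm=\max\{\pm t,0\}$, and $\preceq$ is the positive semidefinite order. The matrix $\Diag(x)$ may be rectangular. A spectral function has the form $F(X)=f(\sigma(X))$, where $f:\R^q\to(-\infty,\infty]$ is invariant under permutations and sign changes. Shorter arguments of $f$ are padded with zeros.

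\begin{definition}[Concave Spectral Regularizer]
A spectral function $F=f\circ\sigma$ is a concave spectral regularizer if $f$ is finite, concave and componentwise non-decreasing on $\R_+^q$.
\end{definition}

The separable examples are $\sum_i\psi(\sigma_i(X))$ with $\psi$ concave, non-decreasing and $\psi(0)=0$. They include the rank, the nuclear norm, $\|X\|_{S_\theta}^\theta$ for $0<\theta<1$, and the logarithmic, capped-$\ell_1$, SCAD and MCP penalties \cite{irnn}. Non-separable examples are $\|X\|_{S_\theta}$ itself and $\sum_i\lambda_i\sigma_i(X)$ with $0\le\lambda_1\le\dots\le\lambda_q$, in particular the truncated nuclear norms.

\begin{definition}[Monotonicity Under Weak Log-Majorization]
A spectral function $F$ is monotone under weak log-majorization if $F(X')\le F(X)$ whenever $\prod_{i\le l}\sigma_i(X')\le\prod_{i\le l}\sigma_i(X)$ for $l=1,\dots,q$.
\end{definition}

Weak majorization is defined with sums in place of products, and it follows from weak log-majorization \cite{bhatia}. So this class contains the one used in \cite{dlz}. It also contains the rank and the Schatten quasi-norms.

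For $y\ge0$, set $\varphi(y)=(p-1)(y/p)^{p/(p-1)}$ if $1<p<\infty$, and $\varphi(y)=0$ if $p=1$. We use the following standard facts. For (i)--(iii) see \cite{bhatia}; part (ii) combines the H\"older and Young inequalities. Part (iv) is linear programming duality together with Birkhoff's theorem.

\begin{theorem}\label{thm:facts}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Passing to a submatrix does not increase any singular value, and $\sigma_i(X-R)\ge\sigma_i(X)-\|R\|_2$.
\item If $W\succeq0$, and also $W\preceq I$ when $p=1$, then $\|R\|_{S_p}^p\ge\langle W,R\rangle-\trace\varphi(W)$.
\item If $0\preceq W\preceq W'$ and $0<\theta\le1$, then $W^\theta\preceq (W')^\theta$.
\item For real numbers $(v_{ji})_{j,i=1}^d$, with $\omega$ ranging over permutations,
\[
\min_\omega\sum_jv_{j,\omega(j)}=\max\Big\{\sum_j\alpha_j+\sum_i\eta_i:\ \alpha_j+\eta_i\le v_{ji}\text{ for all }j,i\Big\}.
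\]
\end{enumerate}
\end{theorem}

\section{Main Results}

Let $B,C\ne0$ have thin SVDs $B=U_B\Sigma_BV_B^T$ and $C=U_C\Sigma_CV_C^T$, and put $P_B=U_BU_B^T$, $P_C=V_CV_C^T$. The two conditions of \cite{yu,dlz} are
\begin{description}
\item[(SB)] $(I-P_B)AP_C=0$ and $P_BA(I-P_C)=0$;
\item[(SD)] the SVDs can be chosen so that $\widetilde A=U_B^TAV_C$ has zero off-diagonal entries.
\end{description}
We assume (SD) throughout and fix such SVDs. Let $d=\min\{\rank B,\rank C\}$. Denote the leading $d\times d$ blocks of $\widetilde A,\Sigma_B,\Sigma_C$ by
\[
A_0=\Diag(a),\qquad B_0=\Diag(b),\qquad C_0=\Diag(c).
\]
Both $b$ and $c$ are positive and non-increasing. After changing signs of singular vectors, $a\ge0$. Put
\[
w_j=b_jc_j,\qquad \kappa_j=1/w_j,\qquad \mathcal X(x)=V_B\Diag(x)U_C^T\quad(x\in\R^d).
\]
We say that \eqref{prob} \emph{reduces exactly} if, for every feasible $X$, some $\mathcal X(x)$ is feasible and has no larger objective value. The matrix problem and the problem in $x$ then have the same value, one is solvable if and only if the other is, and $\mathcal X$ maps solutions to solutions.

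\begin{lemma}\label{lem:core}
Let $Y$ be the leading $d\times d$ block of $V_B^TXU_C$, and let $R=A_0-B_0YC_0$. Then $\sigma_i(Y)\le\sigma_i(X)$ for $i\le d$. Under \textup{(SB)},
\begin{align*}
\|A-BXC\|_{S_p}^p&\ge\|R\|_{S_p}^p+\epsilon_p,\qquad \epsilon_p:=\|A\|_{S_p}^p-\textstyle\sum_ja_j^p,\\
\|A-BXC\|_2&\ge\max\{\|R\|_2,\ \|(I-P_B)A(I-P_C)\|_2\},
\end{align*}
with equality if $X=\mathcal X(x)$. For $p=2$, the first relation and its equality case do not need \textup{(SB)}.
\end{lemma}

\begin{proof}
Complete $U_B$ and $V_C$ to orthonormal bases. In these bases, the leading block of $A-BXC$ is $\widetilde A-\Sigma_BV_B^TXU_C\Sigma_C$, and the other three blocks do not depend on $X$. The leading block has $R$ as a submatrix and vanishes outside it when $X=\mathcal X(x)$. Under (SB), the two off-diagonal blocks vanish. Now use Theorem~\ref{thm:facts}(i), or, for $p=2$, add the squared entries.
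\end{proof}

\subsection{Concave Regularizers and Rank Constraints}

For an integer $k\ge0$, consider
\begin{equation}\label{prob:concave}
\min_{X\in\R^{m\times n}}\ h\big(\|A-BXC\|_{S_p}^p\big)+\mu F(X)\quad\st\quad\rank(X)\le k.
\end{equation}

\begin{assumption}\label{ass}
In addition to \textup{(SD)}, suppose that
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $F=f\circ\sigma$ is a concave spectral regularizer;
\item $h:\R_+\to\R$ is concave and non-decreasing;
\item either \textup{(a)} $p=2$, or \textup{(b)} $p\in\{1\}\cup(2,\infty)$, \textup{(SB)} holds, and $b$ is a multiple of $c$.
\end{enumerate}
\end{assumption}

The choices $h(t)=t^{1/p}$ and $h(t)=t$ give the norm and its $p$th power. Taking $k=q$ removes the constraint.

We need three lemmas. In the first two, fix numbers $0=\lambda_0<\lambda_1<\dots<\lambda_d$. A \emph{step function} will mean a function that is constant on each $(\lambda_i,\lambda_{i+1})$.

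\begin{lemma}\label{lem:cert}
Let $Y\in\R^{d\times d}$ and $Z=B_0YC_0$. Let $Y_i$ be the sum of the first $i$ terms of a fixed SVD of $Y$, and let $\mathcal V_i$ be the row space of $B_0Y_iC_0$. Let $L(s),N(s)$ be step functions whose values are diagonal matrices with $\|L(s)B_0\|_2\|C_0N(s)\|_2\le1$. For $s\in(\lambda_i,\lambda_{i+1})$, let $\Pi(s)$ be the orthogonal projector onto $N(s)\mathcal V_i$. Then
\[
W:=\int_0^{\lambda_d}L(I-\Pi)N\,ds\qquad\text{satisfies}\qquad\langle W,Z\rangle\le\sum_{i=1}^d\lambda_i\sigma_i(Y).
\]
\end{lemma}

\begin{proof}
On $(\lambda_i,\lambda_{i+1})$ we have $B_0Y_iC_0N(I-\Pi)=0$. Hence
\[
\langle L(I-\Pi)N,Z\rangle=\trace\big(LB_0(Y-Y_i)C_0N(I-\Pi)\big)\le\|Y-Y_i\|_*=\sum_{l>i}\sigma_l(Y).
\]
Integration gives the claim.
\end{proof}

We write $\pi_j(s)=\Pi(s)_{jj}$. The spaces $\mathcal V_i$ are nested and $\dim\mathcal V_i\le i$. In particular,
\begin{equation}\label{eq:count}
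0\le\pi_j(s)\le1,\qquad\sum_j\pi_j(s)\le i\qquad\text{for }s\in(\lambda_i,\lambda_{i+1}).
\end{equation}

\begin{lemma}\label{lem:abel}
Let $\pi$ be a non-decreasing step function on $[\lambda_u,\lambda_v]$. Let $E$ be Lipschitz, with $E(\lambda_u)=E(\lambda_v)=0$ and $E(\lambda_i)\le0$ for $u<i<v$. Then $\int_{\lambda_u}^{\lambda_v}\pi E'\,ds\ge0$.
\end{lemma}

\begin{proof}
Summation by parts gives the value $-\sum_{u<i<v}\big(\pi(\lambda_i+)-\pi(\lambda_i-)\big)E(\lambda_i)$.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $P,Q$ be orthogonal projectors, and let $S=\Diag(\xi)$, $T=\Diag(\zeta)$ with $0\le\xi_j,\zeta_j\le\sqrt\tau$. Then
\[
\trace(PSQT)\le\sum_j\xi_j\zeta_jP_{jj}+\frac12\sum_j(\tau-\xi_j\zeta_j)\min\{P_{jj},1-Q_{jj}\}.
\]
\end{lemma}

\begin{proof}
With $\bar Q=I-Q$,
\[
\trace(PSQT)-\trace(PST)=-\langle PS\bar Q,PT\bar Q\rangle\le\tfrac14\|P(S-T)\bar Q\|_F^2.
\]
Write $S-T=E_1+E_2$, where $E_1$ keeps the diagonal entries with $P_{jj}\le\bar Q_{jj}$ and $E_2$ keeps the others. Then
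\[
\|P(S-T)\bar Q\|_F^2\le2\|PE_1\|_F^2+2\|E_2\bar Q\|_F^2=2\sum_j(\xi_j-\zeta_j)^2\min\{P_{jj},\bar Q_{jj}\}.
\]
Finally, $(\xi_j-\zeta_j)^2+\xi_j\zeta_j\le\max\{\xi_j,\zeta_j\}^2\le\tau$.
\end{proof}

The next proposition is the main step. Define
\[
v_j(\lambda)=\min_{x\in\R}\big\{|a_j-w_jx|^p+\lambda|x|\big\}.
\]

\begin{proposition}\label{prop:key}
Suppose Assumption~\ref{ass}\textup{(iii)} holds, and let $0\le\lambda_1\le\dots\le\lambda_d$. Then, for every $Y\in\R^{d\times d}$,
\[
\|A_0-B_0YC_0\|_{S_p}^p+\sum_{i=1}^d\lambda_i\sigma_i(Y)\ \ge\ \min_\omega\sum_{j=1}^dv_j(\lambda_{\omega(j)}).
\]
\end{proposition}

The case $d=1$ is trivial. By continuity, in both proofs below we may assume $d\ge2$, $a>0$ and $0<\lambda_1<\dots<\lambda_d$. Put $Z=B_0YC_0$.

\begin{proof}[Proof in case \textup{(a)}]
We use the weights $2\lambda_i$ in place of $\lambda_i$. Since $v_j(2\lambda)=a_j^2-(a_j-\lambda\kappa_j)_+^2$, the claim becomes
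\begin{equation}\label{eq:goal}
2\langle A_0,Z\rangle-\|Z\|_F^2-2\sum_i\lambda_i\sigma_i(Y)\le\Gamma:=\max_\omega\sum_j(a_j-\lambda_{\omega(j)}\kappa_j)_+^2.
\end{equation}
Changing signs of columns of $Y$ to make all $Z_{jj}\ge0$ does not decrease the left side, so we assume $Z_{jj}\ge0$.

\emph{Step 1: a convex envelope.} Fix $\varepsilon>0$. There are $\alpha,\eta\in\R^d$ with
\begin{equation}\label{eq:dual}
\begin{gathered}
(a_j-\lambda_i\kappa_j)_+^2\le\alpha_j+\eta_i,\qquad\sum_j\alpha_j+\sum_i\eta_i\le\Gamma+\varepsilon,\\
\eta_1\ge\dots\ge\eta_{d-1}>\eta_d=0.
\end{gathered}
\end{equation}
Indeed, apply Theorem~\ref{thm:facts}(iv) with signs reversed. An optimal pair has $\eta_i=\max_j\{(a_j-\lambda_i\kappa_j)_+^2-\alpha_j\}$, which is non-increasing in $i$. Transfer the constant $\eta_d$ from $\eta$ to $\alpha$, and then add $\varepsilon/d$ to $\eta_1,\dots,\eta_{d-1}$. Taking $i=d$ shows that $\alpha_j\ge0$.

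Let $\rho$ be the greatest convex function on $[\lambda_1,\lambda_d]$ with $\rho(\lambda_i)\le\sqrt{\eta_i}$ for all $i$. It is piecewise linear. Call its maximal intervals of linearity \emph{pieces}, and their endpoints \emph{nodes}. Every node is some $\lambda_i$ with $\rho(\lambda_i)^2=\eta_i$. The step function $t=-\rho'$ is positive and non-increasing. Define
\begin{gather*}
t_j(s)=\min\{\kappa_j,t(s)\},\qquad \bar a_j=\lambda_1\kappa_j+\int_{\lambda_1}^{\lambda_d}t_j,\qquad\delta_j=(a_j-\bar a_j)_+,\\
\rho_j(s)=\delta_j+\int_s^{\lambda_d}t_j,\qquad \Delta_j=\rho_j^2-\rho^2.
\end{gather*}
Let $s_j$ be the node such that $t\ge\kappa_j$ to its left and $t<\kappa_j$ to its right. To the left of $s_j$, the derivative $\Delta_j'=2(t\rho-t_j\rho_j)$ has slope $2(\kappa_j^2-t^2)\le0$ on each piece and jumps down at nodes. To the right, $\Delta_j=\delta_j^2+2\delta_j\rho$ is non-increasing. So $\Delta_j$ is unimodal: first non-decreasing, then non-increasing.

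We also have
\begin{equation}\label{eq:rho}
\rho_j(\lambda_i)^2\le\alpha_j+\eta_i\qquad\text{for all }j,i.
\end{equation}
If $\delta_j=0$, this follows from $\rho_j\le\rho$. If $\delta_j>0$, then $\rho_j(s)=a_j-s\kappa_j$ for $s\le s_j$, so \eqref{eq:dual} gives \eqref{eq:rho} for $\lambda_i\le s_j$. For $\lambda_i>s_j$ we then get $\rho_j(\lambda_i)^2-\eta_i\le\Delta_j(\lambda_i)\le\Delta_j(s_j)\le\alpha_j$. In particular, $\Delta_j\le\alpha_j$ at every node.

\emph{Step 2: the certificate.} On $(0,\lambda_1)$ take $L=B_0^{-1}$ and $N=C_0^{-1}$. To define $L,N$ on a piece, follow the polygonal path from the origin through the points $(1/b_j,1/c_j)$, $j=1,\dots,d$, and continue along the ray through the last point. Both coordinates are non-decreasing along this path. Choose a point $(\beta,\beta')$ on it with $\beta\beta'=t$, and put
\[
L_{jj}=\frac{\sqrt t}{\beta}\min\{1/b_j,\beta\},\qquad N_{jj}=\frac{\sqrt t}{\beta'}\min\{1/c_j,\beta'\}.
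\]
These entries are non-decreasing in $j$ and at most $\sqrt t$. Moreover, $L_{jj}N_{jj}=t_j$ and $\|LB_0\|_2\|C_0N\|_2\le1$. Let $\Pi$ and $W$ be as in Lemma~\ref{lem:cert}, and set
\[
M=\Diag(\bar a+\delta)-W=\Diag(\delta)+\int_{\lambda_1}^{\lambda_d}L\Pi N\,ds.
\]
Since $a\le\bar a+\delta$ and $Z_{jj}\ge0$, Lemma~\ref{lem:cert} bounds the left side of \eqref{eq:goal} by $2\langle M,Z\rangle-\|Z\|_F^2\le\|M\|_F^2$. It therefore suffices to prove
\begin{equation}\label{eq:M}
\|M\|_F^2\le\sum_j\alpha_j+\sum_i\eta_i.
\end{equation}
Unmarked integrals below are over $[\lambda_1,\lambda_d]$.

\emph{Step 3: expanding the square.} On a piece $J$, the matrices $L,N$ are constant and the projectors are nested. Hence $S=\int_J\Pi\,ds$ is symmetric and $S^2=2\iint_{s<s'\text{ in }J}\Pi(s)\,ds\,ds'$. Since $(L_{jj}^2-L_{ll}^2)(N_{jj}^2-N_{ll}^2)\ge0$,
\[
\|LSN\|_F^2=\sum_{j,l}L_{jj}^2N_{ll}^2S_{jl}^2\le\sum_jt_j^2(S^2)_{jj}=2\sum_j\iint_{s<s'\text{ in }J}t_j(s)t_j(s')\pi_j(s)\,ds\,ds'.
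\]
Let $\Omega$ be the set of pairs $s<s'$ in the interiors of different pieces. For such a pair,
\[
\big\langle (L\Pi N)(s),(L\Pi N)(s')\big\rangle=\trace\big(\Pi(s)\,L(s)L(s')\,\Pi(s')\,N(s')N(s)\big),
\]
and Lemma~\ref{lem:proj} applies with $\tau=t(s)t(s')$. Adding all terms, including those containing $\Diag(\delta)$, gives
\begin{equation}\label{eq:expand}
\|M\|_F^2\le\sum_j\Big(\delta_j^2+2\int t_j\rho_j\pi_j\,ds+\mathcal E_j\Big),
\end{equation}
where
\begin{gather*}
\mathcal E_j=\iint_\Omega K_j(s,s')\min\{\pi_j(s),1-\pi_j(s')\}\,ds\,ds',\\
K_j(s,s')=t(s)t(s')-t_j(s)t_j(s')\ge0.
\end{gather*}

\emph{Step 4: absorbing $\mathcal E_j$.} We claim that, for $s<s'$,
\begin{align}
\Delta_j(s)\le\Delta_j(s'),\ s\text{ not a node}&\ \Longrightarrow\ \int_s^{s'}K_j(s,z)\,dz\le\Delta_j'(s),\label{eq:left}\\
\Delta_j(s)\ge\Delta_j(s'),\ s'\text{ not a node}&\ \Longrightarrow\ \int_s^{s'}K_j(z,s')\,dz\le-\Delta_j'(s').\label{eq:right}
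\end{align}
Write $u^\pm=\rho(s)\pm\rho(s')$ and $u_j^\pm=\rho_j(s)\pm\rho_j(s')$. Then $u^->0$ and $\Delta_j(s)-\Delta_j(s')=u_j^-u_j^+-u^-u^+$. Since $t_j/t$ is non-decreasing,
\[
\frac{t_j(s)}{t(s)}\le\frac{u_j^-}{u^-}\le\frac{t_j(s')}{t(s')}.
\]
So the hypothesis of \eqref{eq:left} gives $t_j(s)u_j^+\le t(s)u^+$, and that of \eqref{eq:right} gives $t_j(s')u_j^+\ge t(s')u^+$. Both claims now follow from the identities
\begin{align*}
\Delta_j'(s)-\int_s^{s'}K_j(s,z)\,dz&=t(s)u^+-t_j(s)u_j^+,\\
-\Delta_j'(s')-\int_s^{s'}K_j(z,s')\,dz&=t_j(s')u_j^+-t(s')u^+.
\end{align*}

Each pair in $\Omega$ is separated by a node, so unimodality gives $\min\{\Delta_j(s),\Delta_j(s')\}\le\alpha_j$. On the part of $\Omega$ where $\Delta_j(s)\le\Delta_j(s')$, bound the minimum in $\mathcal E_j$ by $\pi_j(s)$ and integrate first in $s'$. The section at $s$ is empty unless $\Delta_j(s)\le\alpha_j$. It lies in $(s,\bar s]$, where $\bar s$ is the largest point with $\Delta_j(\bar s)\ge\Delta_j(s)$. By \eqref{eq:left}, the integral of $K_j$ over this section is at most $(\Delta_j'(s))_+$. On the rest of $\Omega$, bound the minimum by $1-\pi_j(s')$, integrate first in $s$, and use \eqref{eq:right} in the same way.

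Put $\widehat\Delta_j=\min\{\Delta_j,\alpha_j\}$. Almost everywhere, its derivative is $\Delta_j'$ on $\{\Delta_j\le\alpha_j\}$ and zero elsewhere. We obtain
\begin{equation}\label{eq:error}
\begin{aligned}
\mathcal E_j&\le\int\big[(\widehat\Delta_j')_+\pi_j+(\widehat\Delta_j')_-(1-\pi_j)\big]\,ds\\
&=\int\pi_j\widehat\Delta_j'\,ds+\int(\widehat\Delta_j')_-\,ds\ \le\ \int\pi_j\widehat\Delta_j'\,ds+\alpha_j-\delta_j^2.
\end{aligned}
\end{equation}
The last inequality holds because $\widehat\Delta_j$ is unimodal, is at most $\alpha_j$, and equals $\delta_j^2$ at $\lambda_d$.

\emph{Step 5: summation.} Let $H_j=\rho_j^2-\widehat\Delta_j=\max\{\rho^2,\rho_j^2-\alpha_j\}$, and let $\eta(s)$ be the piecewise linear interpolant of the points $(\lambda_i,\eta_i)$. By \eqref{eq:rho}, $H_j(\lambda_i)\le\eta_i$, with equality at nodes. Since $\pi_j$ is non-decreasing on each piece, Lemma~\ref{lem:abel} gives $\int\pi_jH_j'\ge\int\pi_j\eta'$. Combining \eqref{eq:expand}, \eqref{eq:error} and \eqref{eq:count},
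\[
\|M\|_F^2-\sum_j\alpha_j\le-\sum_j\int\pi_jH_j'\,ds\le-\sum_j\int\pi_j\eta'\,ds\le\sum_{i=1}^{d-1}i(\eta_i-\eta_{i+1})=\sum_i\eta_i.
\]
This is \eqref{eq:M}. Letting $\varepsilon\to0$ proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof in case \textup{(b)}]
Moving a scalar factor from $B_0$ to $C_0$, we may assume $B_0=C_0$. Put $u_j=pa_j^{p-1}$ and $g_j(y)=a_jy-\varphi(y)$. Then $g_j(0)=0$, $g_j$ is strictly increasing on $[0,u_j]$, and
\[
v_j(\lambda)=g_j(\min\{\lambda\kappa_j,u_j\}).
\]
Let $(\alpha,\eta)$ be optimal in Theorem~\ref{thm:facts}(iv) for $v_{ji}=v_j(\lambda_i)$. Then $\eta_i=\min_j(v_{ji}-\alpha_j)$ is non-decreasing in $i$, and each $j$ has an $i$ with $\alpha_j+\eta_i=v_{ji}>0$.

Define $z_{ji}\in[0,u_j]$ by $g_j(z_{ji})=(\alpha_j+\eta_i)_+$. Let $y_j$ be the least concave function on $[0,\lambda_d]$ with $y_j(0)\ge0$ and $y_j(\lambda_i)\ge z_{ji}$ for all $i\ge1$. It is piecewise linear and non-decreasing, and $0<y_j(s)\le\min\{s\kappa_j,u_j\}$ for $s>0$. In particular, $y_j(0)=0$ and $0\le y_j'\le\kappa_j$. The function $H_j=g_j\circ y_j$ satisfies $H_j(\lambda_i)\ge\alpha_j+\eta_i$ for $i\ge1$, with equality whenever $\lambda_i$ is an endpoint of a maximal linear piece of $y_j$.

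Apply Lemma~\ref{lem:cert} with $L=N=\Diag\big(\sqrt{y_j'}\big)$, and put $W(s)=\int_0^sL(I-\Pi)L$. Then $W'(s)\succeq0$ and $0\preceq W(s)\preceq\Diag(y(s))$. Theorem~\ref{thm:facts}(iii), with exponent $1/(p-1)$, gives $\varphi'(W(s))\preceq\Diag(\varphi'(y_j(s)))$. For $p=1$ this is trivial, and $W(s)\preceq I$. Thus, almost everywhere,
\[
\frac{d}{ds}\big[\langle W,A_0\rangle-\trace\varphi(W)\big]=\langle W',A_0-\varphi'(W)\rangle\ge\sum_j(1-\pi_j)H_j'.
\]
Theorem~\ref{thm:facts}(ii) and Lemma~\ref{lem:cert}, both applied to $W(\lambda_d)$, yield
\begin{equation}\label{eq:b}
\|A_0-Z\|_{S_p}^p+\sum_i\lambda_i\sigma_i(Y)\ge\sum_j\int_0^{\lambda_d}(1-\pi_j)H_j'\,ds.
\end{equation}
For $s\in(\lambda_i,\lambda_{i+1})$, the number $1-\pi_j(s)$ is the squared distance from the $j$th unit vector to $L(s)\mathcal V_i$, that is,
\[
1-\pi_j(s)=\min_{\xi\in\mathcal V_i}\Big\{\Big(1-\sqrt{y_j'(s)}\,\xi_j\Big)^2+\sum_{l\ne j}y_l'(s)\xi_l^2\Big\}.
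\]
Along a linear piece of $y_j$, the slope $y_j'$ is constant, the other slopes do not increase, and $\mathcal V_i$ grows. So $\pi_j$ is non-decreasing there. Let $\widetilde H_j$ be the piecewise linear interpolant of $(0,0)$ and the points $(\lambda_i,\alpha_j+\eta_i)$. Apply Lemma~\ref{lem:abel} with $\pi=\pi_j-1$ and $E=\widetilde H_j-H_j$ on each maximal linear piece of $y_j$. It shows that replacing $H_j$ by $\widetilde H_j$ does not increase the right side of \eqref{eq:b}. By \eqref{eq:count}, that side is therefore at least
\[
\sum_j(\alpha_j+\eta_1)+\sum_{i=1}^{d-1}(d-i)(\eta_{i+1}-\eta_i)=\sum_j\alpha_j+\sum_i\eta_i=\min_\omega\sum_jv_j(\lambda_{\omega(j)}).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, problem \eqref{prob:concave} reduces exactly to
\begin{equation}\label{prob:vector}
\min_{x\in\R^d}\ h\Big(\epsilon_p+\sum_{j=1}^d|a_j-w_jx_j|^p\Big)+\mu f(x)\quad\st\quad\#\{j:x_j\ne0\}\le k.
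\end{equation}
Problem \eqref{prob:vector} has an optimal solution. For each optimal $x^*$, the matrix $V_B\Diag(x^*)U_C^T$ is a global minimizer of \eqref{prob:concave}.
\end{theorem}

\begin{proof}
Absorb $\mu$ into $f$. By Lemma~\ref{lem:core}, \eqref{prob:vector} is the restriction of \eqref{prob:concave} to the matrices $\mathcal X(x)$. Let $X$ be feasible, and let $Y,R$ be as in that lemma. Put $r=\rank Y\le k$ and $t_0=\epsilon_p+\|R\|_{S_p}^p$. It suffices to find $x$ with at most $r$ nonzero entries and objective value at most $h(t_0)+f(\sigma(Y))$.

If $R=0$ or $r=0$, then $Y$ is diagonal and we take its diagonal. Otherwise $t_0>0$, so $h$ has a supergradient $\tau\ge0$ at $t_0$. If $\tau=0$, take $x=0$.

Suppose $\tau>0$. The restriction of $f$ to $\R_+^r$ has a supergradient $\theta\ge0$ at the interior point $(\sigma_1(Y),\dots,\sigma_r(Y))$. Testing it against a transposition of this point gives $(\theta_i-\theta_l)(\sigma_i(Y)-\sigma_l(Y))\le0$. By symmetry, entries of $\theta$ belonging to equal singular values may be permuted. So we may assume $\theta_1\le\dots\le\theta_r$. Set $\lambda_i=\theta_i/\tau$ for $i\le r$. For $i>r$, set $\lambda_i=\Lambda$, where $\Lambda\ge\lambda_r$ is so large that $0$ attains every $v_j(\Lambda)$.

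Let $\omega$ attain the minimum in Proposition~\ref{prop:key}. Let $x_j$ attain $v_j(\lambda_{\omega(j)})$, with $x_j=0$ if $\omega(j)>r$. Writing $t_1=\epsilon_p+\sum_j|a_j-w_jx_j|^p$, the supergradient inequalities and the proposition give
\[
h(t_1)+f(x)-h(t_0)-f(\sigma(Y))\le\tau(t_1-t_0)+\sum_{i\le r}\theta_i\big(|x_{\omega^{-1}(i)}|-\sigma_i(Y)\big)\le0.
\]

Finally, in \eqref{prob:vector} we may restrict $x_j$ to $[0,a_j/w_j]$. The feasible set is then compact. Finite concave functions on an orthant are lower semicontinuous \cite[Theorem~10.2]{rockafellar}, so the minimum is attained.
\end{proof}

For $h(t)=t$ and a separable regularizer $\sum_i\psi(\sigma_i(X))$, the solution is explicit. Solve the $d$ scalar problems
\begin{equation}\label{eq:gain}
\gamma_j=a_j^p-\min_{x\in\R}\big\{|a_j-w_jx|^p+\mu\psi(|x|)\big\}.
\end{equation}
Keep the minimizers belonging to the $\min\{k,d\}$ largest gains $\gamma_j$, and set the other entries to zero. The optimal value is $\|A\|_{S_p}^p$ minus the sum of these gains.

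As an illustration, let $D\ne0$ be any data matrix. The self-representation loss $\|D-DX\|_F$ satisfies (SD) with $a_j=w_j=\sigma_j(D)$. The loss $\|D-DXD\|_{S_p}$, which defines regularized generalized inverses, satisfies (SB) and (SD) with $a=b=c$. Theorem~\ref{thm:main} applies to both, in the second case for $p=1$ and all $p\in[2,\infty)$.

\subsection{The Spectral-Norm Loss}

For the spectral norm, $\ell$ needs no concavity and $G$ need not be the rank.

\begin{theorem}\label{thm:spectral}
Suppose \textup{(SB)} and \textup{(SD)} hold and the norm in \eqref{prob} is $\|\cdot\|_2$. Let $\ell:\R_+\to(-\infty,\infty]$ be non-decreasing, and let $F,G$ be monotone under weak log-majorization. Then \eqref{prob} reduces exactly, and it suffices to use the one-parameter family $x_j=(a_j-t)_+/w_j$, $t\ge0$.
\end{theorem}

\begin{proof}
Given $X$, take $Y,R$ from Lemma~\ref{lem:core} and let $t=\|R\|_2$. Since $|a_j-w_jx_j|\le t$, the loss at $\mathcal X(x)$ is no larger than at $X$. Let $J\subseteq\{j:a_j>t\}$, and use the subscript $J$ for principal submatrices. By Theorem~\ref{thm:facts}(i),
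\[
\prod_{j\in J}x_j\le\frac{|\det(A_0-R)_J|}{\prod_{j\in J}w_j}=|\det Y_J|\le\prod_{i\le|J|}\sigma_i(X).
\]
For all other $J$, the left side is zero. Hence $F(\mathcal X(x))\le F(X)$ and $G(\mathcal X(x))\le G(X)$.
\end{proof}

\subsection{Necessity of the Assumptions}\label{sec:sharp}

In this subsection $h(t)=t$, $\mu=1$, and all data are positive diagonal $2\times2$ matrices satisfying (SB) and (SD). We begin with the converse of Theorem~\ref{thm:main}.

\begin{proposition}
Let $\psi:\R_+\to\R_+$ be non-decreasing and continuous on $(0,\infty)$, with $\psi(0)=0$, and let $F(X)=\sum_i\psi(\sigma_i(X))$. If \eqref{prob:concave} with $p=2$ and $k=1$ reduces exactly for all such data with $B=C$, then $\psi$ is concave.
\end{proposition}

\begin{proof}
Fix $0<s_1<s_2$ and let $T\to\infty$. Take $a_j=\sqrt{T^2+\psi(s_j)}$, $w_j=a_j/s_j$ and $B=C=\Diag(\sqrt{w_j})$. The infimum of $w_j^2(s_j-x)^2+\psi(|x|)$ tends to $\psi(s_j)$. So the vector problem has value $\|A\|_F^2-T^2+o(1)$.

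Let $u=(1,1)^T/\sqrt2$, $z=(a_1+a_2)/2$ and $X=zB^{-1}uu^TB^{-1}$. Then $X$ has rank one, $\sigma_1(X)\to(s_1+s_2)/2$, and $\|A-BXC\|_F^2=\|A\|_F^2-z^2$. Its objective value is therefore
\[
\|A\|_F^2-T^2-\frac{\psi(s_1)+\psi(s_2)}2+\psi\Big(\frac{s_1+s_2}2\Big)+o(1).
\]
Exactness forces midpoint concavity, and hence concavity, on $(0,\infty)$. Since $\psi(0)\le\psi(0+)$, it extends to $\R_+$.
\end{proof}

Two examples show that the restrictions in Assumption~\ref{ass}(iii) are needed.

\emph{For $p>2$, proportionality cannot be dropped.} Let $F(X)=\sigma_2(X)$, $k=2$, $B=\Diag(1,1/2)$ and $C=I$, so that $\kappa=(1,2)$. Take $a_j=w_j(T+\varphi(\kappa_j))$. Young's inequality gives
\[
|a_j-w_jx|^p+|x|\ge\kappa_ja_j-\varphi(\kappa_j)=T,
\]
so the vector problem has value at least $T$. With $u$ as above, put $\nu=\|B^{-1}u\|_2=\sqrt{5/2}$ and $r=\varphi'(\nu)$, so that $r\nu-r^p=\varphi(\nu)$. Let $R=(r/\nu)B^{-1}uu^T$ and $X=B^{-1}(A-R)$. Then $\|R\|_{S_p}=r$. As $X-TI$ does not depend on $T$, we have $\sigma_2(X)\le\|Xu\|_2=u^TXu+O(1/T)$. The objective at $X$ is thus at most
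\[
T+\tfrac12\big(\varphi(1)+\varphi(2)\big)-\varphi\big(\sqrt{5/2}\big)+O(1/T).
\]
For large $T$ this is less than $T$, because $y\mapsto\varphi(\sqrt y)$ is strictly concave when $p>2$.

\emph{For $1<p<2$, even $B=C$ does not suffice.} Let $F=\|\cdot\|_*$, $k=1$, $a_2=1$ and $0<a_1<1$. Put
\[
\chi_j=\sqrt{p(p-1)a_j^{p-2}},\qquad \vartheta=\frac{p(1-a_1^{p-1})}{(1-a_1)\chi_1\chi_2}.
\]
Since $\vartheta\to0$ as $a_1\to0$, we can fix $a_1$ with $\vartheta<1$. Take $1/w_j=pa_j^{p-1}-\varepsilon\chi_j$ and $B=C=\Diag(\sqrt{w_j})$, and let $\varepsilon\downarrow0$. By Taylor expansion, both gains in \eqref{eq:gain} equal $\varepsilon^2/2+o(\varepsilon^2)$. Now let $z_j=(2\chi_j)^{-1/2}$ and $X=\varepsilon B^{-1}zz^TB^{-1}$. Second-order perturbation of the two eigenvalues of $A$ gives
\begin{align*}
\|A-\varepsilon zz^T\|_{S_p}^p&=\|A\|_{S_p}^p-\varepsilon\sum_jpa_j^{p-1}z_j^2+\tfrac14(1+\vartheta)\varepsilon^2+o(\varepsilon^2),\\
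\|X\|_*&=\varepsilon\sum_jpa_j^{p-1}z_j^2-\varepsilon^2.
\end{align*}
This rank-one matrix has gain $(3-\vartheta)\varepsilon^2/4+o(\varepsilon^2)$. For small $\varepsilon$ it is better than every feasible diagonal matrix.

\section{Conclusion}

Under simultaneous diagonalization, the rank-constrained weighted Frobenius problem reduces exactly for every concave spectral regularizer. Among non-decreasing separable regularizers that are continuous away from zero, these are the only ones for which it always does. The Frobenius norm is the only Schatten norm with $1<p<\infty$ for which the concave result holds for all weights. Proportional weights also permit $p=1$ and every $p\in(2,\infty)$, and the spectral norm permits all regularizers and constraints that are monotone under weak log-majorization. We have not settled the nuclear-norm loss with non-proportional weights.

\end{document}
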